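# ON OPTIMAL KERNELS FOR ANISOTROPIC HIGH DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article determines when two Gaussian classes can be separated by their covariances, if the number of data $n$ is comparable to their dimension $p$ and the covariance shared by the classes is unknown and anisotropic. We obtain the exact minimax error and the threshold below which every algorithm fails. A spectral method built from entrywise products of functions of the Gram matrix reaches this threshold. In the simplest case, the optimal kernel is a squared inner product in a metric obtained by nonlinear shrinkage of the sample covariance. The usual quadratic kernel is optimal if and only if the two precision matrices differ isotropically. Otherwise it can lose an arbitrarily large factor.

***Index Terms*—** Kernel methods, minimax clustering, nonlinear shrinkage, random matrix theory.

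## 1. INTRODUCTION

Which kernel should be used to cluster data whose dimension is comparable to their number? Random matrix theory has made this question precise. The spectrum of inner-product kernel matrices was described in [1, 2], its edge in [3], and mixture models were analyzed in [4]. Liao and Couillet [5] then studied the kernels $f(x_i^Tx_j/\sqrt p)$ for two classes whose covariances are within $O(p^{-1/4})$ of the identity. They found that two Hermite coefficients of $f$ carry the class information while the others add noise, and concluded that quadratic kernels are the best choice.

Data such as the images and EEG signals used in [5] are, however, far from white. Kammoun and Couillet [6] analyzed the quadratic kernel for general covariances, but the Euclidean inner product need not be the right one in that case. Nor can the data simply be whitened, since their common covariance cannot be estimated consistently. The optimality results known to us for anisotropic mixtures [7, 8, 9] require separated means or a dimension much smaller than $n$.

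In this article we optimize over *all* procedures, for classes whose covariances differ at the critical scale of [5] around an unknown anisotropic matrix. We show that the optimal error is that of a spiked Wigner model, with an explicit signal-to-noise ratio $\lambda_\star$ built from the eigenvector overlaps of Ledoit and Péché [10]. A kernel spectral method succeeds when $\lambda_\star>1$, and no method does when $\lambda_\star\le1$.

Two ingredients may be useful elsewhere. The first is the absence of outliers for centered Hadamard products of orthogonally invariant matrices, whose bulk spectrum was studied in [11]. The second is a concentration result, at speed $p^2$, for the posterior law of population eigenvectors.

*Notations*: $\circ$ is the Hadamard product, $\|\cdot\|$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. For $A\in\mathbb R^{n\times n}$, we set $\tau(A)=\operatorname{tr}A/n$ and $A^\circ=A-\tau(A)I$, and $\operatorname{off}(A)$ is $A$ with its diagonal set to zero. We write $P=I-\mathbf 1\mathbf 1^T/n$ and $\mathcal Y=\{y\in\{\pm1\}^n:\mathbf 1^Ty=0\}$. For $y,y'\in\mathcal Y$, $D_y=\operatorname{diag}(y)$ and $r(y,y')=y^Ty'/n$. A GOE matrix has off-diagonal variance 1 and diagonal variance 2.

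## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Basic settings

For unknown labels $y\in\mathcal Y$, we observe $X=[x_1,\dots,x_n]$ with
$$x_i=C^{1/2}(I+y_iE)^{1/2}z_i, \tag{1}$$
where $Z=[z_1,\dots,z_n]\in\mathbb R^{p\times n}$ is standard Gaussian. Any two positive definite class covariances $C_\pm$ can be written in this way, with $C=(C_++C_-)/2$ and $E$ symmetric. Both $C$ and $E$ are deterministic and unknown.

**Assumption 1** (Critical regime). *As $n\to\infty$:*

1. $p/n\to c\in(0,\infty)$;
2. *$\|C\|$ and $\|C^{-1}\|$ are bounded, and the spectral measure of $C$ converges to a law $\rho$;*
3. *$\|E\|=O(p^{-1/4})$ and, for a bounded symmetric $w\ge0$ and all integers $k,l\ge0$,*
$$\frac{\operatorname{tr}(C^kE)}{p^{3/4}}\to0,\qquad \frac{\operatorname{tr}(C^kEC^lE)}{\sqrt p}\to\iint s^kt^l\,w(s,t)\,\rho(ds)\rho(dt).$$

The *profile* $w$ describes how the squared entries of $E$ are spread in the eigenbasis of $C$. A constant $w$ corresponds to an isotropic $E$, $w\propto1/(st)$ to an isotropic $C_+-C_-$, and $w\propto st$ to an isotropic $C_+^{-1}-C_-^{-1}$. The centered Gaussian case of [5] has $\rho=\delta_1$.

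Let $N=X^TX/p$ and $S=XX^T/p$. To a nonzero symmetric polynomial $\Psi(x,x')=\sum_{k,l\ge1}\psi_{kl}x^kx'^l$ we associate the kernel matrix
$$K_\Psi=\sqrt n\,P\operatorname{off}\Big(\sum_{k,l}\psi_{kl}\,N^k\circ N^l\Big)P. \tag{2}$$
Up to scaling, $\Psi=xx'$ gives the centered quadratic kernel. Since $[N^k]_{ij}=x_i^TS^{k-1}x_j/p$, other choices use metrics learned from the data.

### 2.2. The eigenvector overlap framework

**Theorem 1** (from [10, 12]). *Let $E=0$ and items 1–2 hold. Almost surely, the spectral measure of $N$ converges to a compactly supported law $F$, with mass $(1-c)^+$ at zero and no other atom. Its Stieltjes transform solves*
$$z=-\frac1{m(z)}+\int\frac{ct}{c+t\,m(z)}\,\rho(dt).$$
*Let $F_t$ be the law with Stieltjes transform $cm/(c+tm)$, and $A_\phi=Z^T\phi(C)Z/p$. For polynomials $\psi,\phi$,*
$$\tau(\psi(N)A_\phi)\to\int\phi(t)\Big(\int\psi\,dF_t\Big)\rho(dt). \tag{3}$$

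Set $T\psi(t)=\int\psi\,d(F_t-F)$, so that $\tau(\psi(N)^\circ A_\phi^\circ)\to\langle T\psi,\phi\rangle$. Since $\tau((A_\phi^\circ)^2)\to\|\phi\|^2/c$, the Cauchy–Schwarz inequality extends $T$ to an operator $L^2(F)\to L^2(\rho)$ of norm at most $c^{-1/2}$. Its adjoint takes values in the centered functions. By Stieltjes inversion, for bounded $\phi$,
$$T^*\phi(x)=\int\phi(t)\Big(\frac{c^2}{|c+t\,m(x+i0)|^2}-1\Big)\rho(dt),$$
where the fraction is zero at the atom $x=0$. The central objects of this article are
$$\Psi_\star=(T^*\otimes T^*)\,w,\qquad \lambda_\star=\frac c2\,\|\Psi_\star\|^2_{L^2(F\otimes F)}. \tag{4}$$

### 2.3. The Gaussian benchmark

Let $q(u)$ be the largest solution of $q=\mathbb E\tanh(uq+\sqrt{uq}\,\zeta)$, with $\zeta\sim\mathcal N(0,1)$.

**Theorem 2** (from [13]). *The function $q$ is continuous and vanishes exactly on $[0,1]$. Let $y$ be uniform on $\{\pm1\}^n$ and $\Xi_u=\sqrt{u/n}\,yy^T+W$, with $W$ GOE. Then the mutual information satisfies*
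$$\tfrac1nI(y;\Xi_u)\to\iota(u):=\tfrac14\int_0^u(1-q(v)^2)\,dv.$$

The limit is the same for $y$ uniform on $\mathcal Y$. Indeed, the two priors can be coupled so as to differ on a set of indices of entropy $O(\sqrt n\log n)$. Given this set, changing the signs of the corresponding rows and columns maps one model to the other.

## 3. MAIN RESULTS

Let $\Psi^\circ$ be obtained from $\Psi$ by centering each power $x^k$ and $x'^l$ under $F$. Set
$$\sigma^2=2\|\Psi^\circ\|^2,\qquad\theta=\sqrt c\,\langle\Psi^\circ,\Psi_\star\rangle,\qquad\lambda_\Psi=\theta^2/\sigma^2,$$
and choose the sign of $\Psi$ so that $\theta\ge0$. By Cauchy–Schwarz and the density of polynomials,
$$\sup_\Psi\lambda_\Psi=\lambda_\star. \tag{5}$$

**Theorem 3** (Spectrum of $K_\Psi$). *Let Assumption 1 hold, and let $K_\Psi^0$ be the matrix (2) built from $C^{1/2}Z$. Then, in probability,*
$$\Big\|K_\Psi-K_\Psi^0-\frac\theta n\,yy^T\Big\|\to0,\qquad\|K^0_\Psi\|\to2\sigma.$$
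*The largest eigenvalue of $K_\Psi$ tends to $\theta+\sigma^2/\theta$ if $\lambda_\Psi>1$, and to $2\sigma$ otherwise. An associated unit eigenvector $\hat u$ satisfies*
$$(\hat u^Ty)^2/n\to(1-1/\lambda_\Psi)^+.$$

The labels are identifiable only up to a global sign. We therefore assess an estimator $\hat Y(X)$ by its risk $\mathcal R=n^{-2}\,\mathbb E\|\hat Y-yy^T\|_F^2$. The trivial estimator $\hat Y=0$ has risk 1.

**Theorem 4** (Exact minimax error). *Fix $(c,\rho,w)$.*

1. *For every sequence of estimators, there is a sequence $(y,C,E)$ satisfying Assumption 1 along which $\liminf\mathcal R\ge1-q(\lambda_\star)^2$.*
2. *For every $\varepsilon>0$, there is an estimator, computed from a single matrix $K_\Psi$, such that $\limsup\mathcal R\le1-q(\lambda_\star)^2+\varepsilon$ along every sequence satisfying Assumption 1.*

Thus **nontrivial clustering is possible if and only if $\lambda_\star>1$**. In that case, by (5), the top eigenvector of some $K_\Psi$ achieves it in polynomial time.

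If $w=\phi\otimes\phi$, then $\Psi_\star$ corresponds to the kernel $(x_i^T\xi(S)x_j)^2$ with $x\,\xi(x)=T^*\phi(x)+\int\phi\,d\rho$. The matrix $\xi(S)$ is the Ledoit–Péché shrinkage estimator of $\phi(C)C^{-1}$. Selecting a good kernel does not require knowing $\rho$ or $w$: within a finite list containing a kernel above the threshold, the best one is found by maximizing $\lambda_{\max}(K_\Psi)/\|K_\Psi\|_F$.

**Corollary 1** (When the quadratic kernel is optimal). *For $\Psi=xx'$,*
$$\lambda_\Psi=\lambda_{\rm quad}:=\frac1{2c}\left(\frac{\iint st\,w(s,t)\,\rho(ds)\rho(dt)}{\int t^2\rho(dt)}\right)^2 .$$
*Moreover, $\lambda_{\rm quad}=\lambda_\star$ if and only if $w(s,t)$ is $\rho\otimes\rho$-almost everywhere a multiple of $st$.*

*Proof.* For $\phi(t)=t$ we have $A_\phi=N$, so $T^*t=x-\int x\,dF$. Also $Tx=t/c$, and the formula follows. Equality in Cauchy–Schwarz means that $(T^*\otimes T^*)(w-a\,st)=0$ for some $a$, so it suffices to show that $T^*$ is injective. If $T^*\phi=0$, taking Stieltjes transforms gives $\int t\phi(t)(c+tm)^{-1}\rho(dt)=0$ for $m$ in an open set. Hence all moments of $t\phi(t)\rho(dt)$ vanish, and $\phi=0$. □

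## 4. PROOFS

We write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $\|\xi\|_{L^k}=O(n^\varepsilon a_n)$ for all $k$ and $\varepsilon>0$. The letter $a$ in an exponential bound is a positive constant. We use the following standard facts [14, 15, 16].

- **Concentration.** On a product of groups $SO(n_j)$ with all $n_j\ge k$, a 1-Lipschitz function for the Frobenius norm is sub-Gaussian with variance $O(1/k)$.
- **Poincaré inequality.** On $SO(n)$, $\|f-\mathbb Ef\|_{L^k}=O(n^{-1/2})\|\nabla f\|_{L^k}$ for $k\ge2$. By the Bakry–Émery criterion, this persists after tilting the Haar measure by $e^H$, if the Hessian of $H$ is $o(n)$.
- **Freeness.** Take two bounded families of matrices and conjugate one by a Haar matrix. The mean normalized trace of any fixed word is then its free value plus $O(1/n)$.
- **Helffer–Sjöstrand formula.** For smooth compactly supported $\chi$ and any $k$, $\chi(K)$ is an integral of $(K-z)^{-1}$ against a weight $O(|\Im z|^k)$ supported near $\operatorname{supp}\chi$. Functions analytic there integrate to zero.

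### 4.1. Hadamard products of invariant matrices

**Lemma 1.** *Let $V$ be Haar on $SO(n)$ or on $SO(n/2)\times SO(n/2)$. Let $M=VAV^T$ and $M'=VA'V^T$, with $A,A'$ deterministic of norm at most 1. With probability $1-O(n^{-k})$ for every $k$, all entries of $M$ are within $n^{-1/2}\log n$ of their means, and*
$$\|\operatorname{off}(M\circ M')-\mathbb E\operatorname{off}(M\circ M')\|=O(n^{-1/2}\log n).$$
*Off the diagonal, $\mathbb EM$ is zero, and $\mathbb E(M\circ M')$ is $O(1/n)$ and constant on each block.*

*Proof.* The statements on entries and means follow from concentration and invariance. Clip the off-diagonal entries of $M$ and $M'$ at $t=n^{-1/2}\log n$, which changes them only with superpolynomially small probability. The clipped product is an $O(t)$-Lipschitz function of $V$ in Frobenius norm. Its bilinear forms in unit vectors are thus sub-Gaussian with variance $O(t^2/n)$. A union bound over a $1/4$-net of the sphere concludes. □

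Now let $V$ be Haar on $SO(n)$ and $M_\alpha=VA_\alpha V^T$, for finitely many deterministic, symmetric, traceless $A_\alpha$ of bounded norm. For fixed symmetric coefficients $b_{\alpha\beta}$, set
$$\hat K=\sqrt n\sum b_{\alpha\beta}\,P(M_\alpha\circ M_\beta)P. \tag{6}$$
For a second such matrix $\hat K'$, built with the same $V$, put
$$\Sigma(\hat K,\hat K')=2\sum b_{\alpha\beta}b'_{\gamma\delta}\,\tau(M_\alpha M'_\gamma)\,\tau(M_\beta M'_\delta).$$
Let $\partial_{ij}$ be the derivative along $V\mapsto\exp(t(e_ie_j^T-e_je_i^T))V$. Set $\Delta=\sum_{i<j}\partial_{ij}^2$, $\Gamma(f,g)=\sum_{i<j}\partial_{ij}f\,\partial_{ij}g$ and $\kappa=4(n+1)$. Integration by parts reads $\mathbb E[-g\Delta f]=\mathbb E\Gamma(f,g)$.

**Lemma 2.** *Let $d_\alpha$ be the vector of diagonal entries of $M_\alpha$. Let $u_{ij}=e_i-e_j$ and $v_{ij}=2\sqrt n\sum b_{\alpha\beta}P(M_\alpha e_i\circ M_\beta e_j)$. Then*
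$$\partial_{ij}\hat K=u_{ij}v_{ij}^T+v_{ij}u_{ij}^T, \tag{7}$$
$$\hat K=-\frac{\Delta\hat K}\kappa+R,\qquad R=\frac{4\sqrt n}\kappa\sum b_{\alpha\beta}P\big[\operatorname{Diag}(M_\alpha M_\beta)-d_\alpha d_\beta^T\big]P, \tag{8}$$
*where $\operatorname{Diag}$ keeps the diagonal, and $\|R\|\prec n^{-1/2}$. Moreover, for each $\varepsilon>0$ and large $n$, with probability at least $1-e^{-an^2}$,*
$$\max_{y,y'\in\mathcal Y}\left|\frac{\Gamma(y^T\hat Ky,\;y'^T\hat K'y')}{\kappa n}-2\,r(y,y')^2\,\Sigma(\hat K,\hat K')\right|\le\varepsilon. \tag{9}$$

*Proof.* The matrix $\partial_{ij}M$ is $e_i(Me_j)^T-e_j(Me_i)^T$ plus its transpose. This gives (7), and $\Delta M=-2nM$ for traceless symmetric $M$. It also gives
$$\Gamma(M_{kl},M'_{kl})=(1+\delta_{kl})\big[(MM')_{kk}+(MM')_{ll}\big]-2M_{kl}M'_{kl}-M_{kk}M'_{ll}-M_{ll}M'_{kk}.$$
Conjugation by $P$ removes terms depending only on $k$ or only on $l$, so (8) follows from the product rule for $\Delta$. Lemma 1 gives $\|d_\alpha\|\prec1$, hence the bound on $R$.

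Let $D=D_y$ and $Y=\sum b_{\alpha\beta}M_\alpha DM_\beta$, and define $D',Y'$ likewise. By (7), $\partial_{ij}(y^T\hat Ky)=4\sqrt n\,[DY-YD]_{ij}$. Therefore
$$\Gamma(y^T\hat Ky,y'^T\hat K'y')=16n^2\big[\tau(DD'YY')-\tau(DYD'Y')\big]. \tag{10}$$
The matrices $D,D',M_\alpha,M'_\gamma$ are all traceless. The free value of the second trace is thus zero, and that of the first is $r(y,y')^2\Sigma/2$. Both traces are $O(n^{-1/2})$-Lipschitz. Concentration and a union bound over at most $4^n$ pairs prove (9). □

The next proof combines a master equation in the manner of [17] with a self-improving eigenvalue count in the spirit of [18].

**Proposition 1.** *Suppose $\Sigma(\hat K,\hat K)\to\sigma^2>0$. Then $\|\hat K\|\to2\sigma$ in probability. The spectral measure of $\hat K$, and its spectral measure in the direction of any deterministic $y\in\mathcal Y$, converge to the semicircle law of variance $\sigma^2$.*

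*Proof.* Rescale so that $\Sigma(\hat K,\hat K)=1$. Let $m_0$ be the Stieltjes transform of the semicircle law, $G=(\hat K-z)^{-1}$ and $g=\mathbb E\tau(G)$. By Lemma 1, $\|\hat K\|\le\log^2n$ with probability $1-O(n^{-k})$, so we restrict to $|z|\le\log^3n$ and $0<\eta=|\Im z|\le1$. Write $\mathcal E$ for any quantity that is $O_\prec(n^{-1/2}\eta^{-k})$ with an absolute $k$.

*Step 1: the semicircle law.* Let "av" denote the average over $i\ne j$, and drop the indices from $u_{ij},v_{ij}$. We have
$$\sum_{i,j}v_{ij}v_{ij}^T=4n\sum b_{\alpha\beta}b_{\gamma\delta}\,P\big[(M_\alpha M_\gamma)\circ(M_\beta M_\delta)\big]P.$$
The vectors $v_{ii}$ are the columns of $2\sqrt n\sum b_{\alpha\beta}P(M_\alpha\circ M_\beta)$, whose norm is $O_\prec(1)$ by Lemma 1. The same lemma then gives, in operator norm,
$$\operatorname{av}uu^T=\frac{2P}{n-1},\qquad\operatorname{av}vv^T=\frac2n\big(P+O_\prec(n^{-1/2})\big). \tag{11}$$

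All entries of the $M_\alpha$ are $O_\prec(n^{-1/2})$. So $\|v\|\prec1$, and the differentials of $V\mapsto\hat K$ and $V\mapsto v$ have norm $O_\prec(1)$ for the Frobenius norm. By the Poincaré inequality, each quantity in (12) below is within $\mathcal E$ of its mean.

The law of the model is invariant under even permutations of the indices. Hence these means do not depend on $(i,j)$, and $\mathbb EG$ is a combination of $I$ and $\mathbf 1\mathbf 1^T$. Exchanging $i$ and $j$ changes the sign of $u^TGv$, so its mean vanishes. With (11), we obtain
$$u^TGu,\ v^TGv=2g+\mathcal E,\qquad u^TGv=\mathcal E,\qquad \tau(G),\ y^TGy/n=g+\mathcal E. \tag{12}$$

Integrating by parts with (7) and (8) gives
$$n+z\,\mathbb E\operatorname{tr}G-\mathbb E\operatorname{tr}(RG)=-\frac{n(n-1)}\kappa\,\mathbb E\operatorname{av}\big[(u^TGu)(v^TGv)+(u^TGv)^2\big]. \tag{13}$$
Thus $1+zg+g^2=\mathcal E$. By Jensen's inequality, $|\Im g|\ge\eta/\mathbb E\tau(|\hat K-z|^2)$, so $-1/g-g=z+e$ with $e=\mathcal E$. If $|e|<\eta/2$, then $g=m_0(z+e)$. Otherwise $|g-m_0|\le2/\eta\le4|e|/\eta^2$. In both cases $g=m_0+\mathcal E$, which proves the two semicircle laws.

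*Step 2: no outliers.* Let $\mathcal I=[2+\delta,\log^2n]$. Take a smooth $0\le\chi\le1$, equal to 1 on the $\delta/4$-neighborhood of $\mathcal I$ and zero outside its $\delta/2$-neighborhood. Put $\mathsf N=\operatorname{tr}\chi(\hat K)$ and
$$\epsilon_1=u^TGu-2m_0,\qquad\epsilon_2=v^TGv-2m_0,\qquad\epsilon_3=u^TGv.$$
Substituting in (13) and using (11), we find, in a complex neighborhood of $\mathcal I$,
$$(z+2m_0)\,\mathbb E\operatorname{tr}G=h(z)+\mathbb E\operatorname{tr}(B(z)G)-\frac{n(n-1)}\kappa\,\mathbb E\operatorname{av}[\epsilon_1\epsilon_2+\epsilon_3^2]. \tag{14}$$
Here $h$ and $B$ are analytic, and $\|B\|\prec n^{-1/2}$.

Replace $G$ by $(1-\chi(\hat K))G$ on the right of (14). The result is analytic near $\mathcal I$. The replacement changes each $\epsilon_k$ by at most $\omega/\eta$, where
$$\omega=u^T\chi(\hat K)u+v^T\chi(\hat K)v.$$
By (12) and the Helffer–Sjöstrand formula, $\omega\prec n^{-1/2}$. So the $\epsilon_k$ are $\mathcal E$ both before and after the replacement, uniformly in $(i,j)$. By (11), $n\operatorname{av}\omega\le O_\prec(1)\,\mathsf N$. Since $\mathsf N\le n$, the right side of (14) changes by at most
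$$O\big(n^{-1/2+\varepsilon}\eta^{-k}(1+\mathbb E\mathsf N)\big).$$

The factor $z+2m_0=\sqrt{z^2-4}$ is bounded away from zero near $\mathcal I$. The Helffer–Sjöstrand formula now bounds the mean number of eigenvalues in $\mathcal I$ by $O(n^{-1/2+2\varepsilon}(1+\mathbb E\mathsf N))$. Apply this to three nested intervals, starting from $\mathsf N\le n$. The mean number of eigenvalues in the smallest one tends to zero. The same argument applies to $-\hat K$. □

### 4.2. The posterior law of the eigenvectors

Let $\Lambda$ be diagonal, with entries $t_1,\dots,t_p\in\operatorname{supp}\rho$ whose empirical law tends to $\rho$. In the *null model*, $X=O\Lambda^{1/2}Z$ with $O$ Haar on $O(p)$. Set
$$\Omega=O\Lambda^{-1}O^T,\qquad Q_\phi=O\phi(\Lambda)\Lambda^{-1}O^T,\qquad A_\phi=X^TQ_\phi X/p.$$
Given $X$, the density of $O$ is proportional to $\exp(-\frac p2\operatorname{tr}S\Omega)$. Let $O'$ be an independent draw from this posterior law, and define $Q'_\phi,A'_\phi$ accordingly.

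Fix a large constant $L$. Write $\xi\rightrightarrows x$ if, for each $\varepsilon>0$, there is $a>0$ such that $\mathbb P(|\xi-x|>\varepsilon,\ \|X\|\le L\sqrt p)\le e^{-ap^2}$ for large $p$.

**Proposition 2.** *For polynomials $\psi,\phi,\phi'$,*
$$\tau(\psi(N)^\circ A_\phi^\circ)\rightrightarrows\langle T\psi,\phi\rangle,\qquad\tau(A_\phi^\circ A_{\phi'}'^{\,\circ})\rightrightarrows\langle T^*\phi,T^*\phi'\rangle.$$

*Proof.* On the convex set $\{\|X\|\le L\sqrt p\}$, the traces $\tau(\psi(N))$ and $\tau(\psi(N)A_\phi)$ are $O(1/p)$-Lipschitz in $Z$. Gaussian concentration upgrades Theorem 1 to the convergence $\rightrightarrows$, which proves the first claim. By approximation, and since $N$ has rank $\min(n,p)$, we may also take for $\psi$ the indicator of an interval of $(0,\infty)$. We may therefore fix $X$ such that the eigenvalue counts used below are close to those predicted by $F$.

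Cut $(0,L^2]$ into intervals $J_j$ of small length $\ell$. Let $\Pi_j$ be the associated spectral projectors of $S$, of ranks $p_j$. Let $\mathcal B$ be the set of symmetric matrices $B$ supported on the range of $S$, with $\|B\|\le1$ and $\operatorname{tr}(\Pi_jB)=0$ for all $j$.

*Step 1: for each $\delta>0$ there is $t>0$ such that, for all small $\ell$ and each $B\in\mathcal B$,*
$$\mathbb P(|\operatorname{tr}\Omega B|>\delta p\mid X)\le2e^{-t\delta p^2/4}. \tag{15}$$

The function $\Phi(A)=\log\int\exp(-\frac p2\operatorname{tr}A\Omega)\,dO$ is convex and orthogonally invariant. Its gradient is therefore $-\frac p2g_A(A)$, where $g_A$ is nonincreasing with values in $[0,\|\Lambda^{-1}\|]$. By convexity,
$$\Phi(S+tB)-\Phi(S)\le-\tfrac{tp}2\operatorname{tr}\big(g_{S+tB}(S+tB)\,B\big).$$
On the spectrum, $g_{S+tB}$ is a mixture of indicators $1_{\le x}$ with bounded total mass. Replace such an indicator by an $\eta^{-1}$-Lipschitz function that differs from it only on $[x,x+\eta]$. For $t\le\eta$, we get
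$$|\operatorname{tr}(1_{\le x}(S+tB)\,B)|\le\nu(\eta)\,p+tp/\eta+\ell p/\eta,$$
where $\nu(\eta)p$ bounds the number of nonzero eigenvalues of $S$ in any interval of length $3\eta$. The second term uses that Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. The third uses $\operatorname{tr}(\Pi_jB)=0$.

Since $F$ has no positive atom, $\nu(\eta)$ is small for small $\eta$. Choose $\eta$, then $t$, so that $\Phi(S\pm tB)-\Phi(S)\le t\delta p^2/4$ for all small $\ell$. Chernoff's bound gives (15).

*Step 2: the diagonal blocks of $\Omega$ are almost scalar.* Let $\Omega_j$ be the traceless part of the $j$-th diagonal block of $\Omega$. The block-diagonal elements of $\mathcal B$ have a $1/2$-net of size at most $5^{\sum p_j^2}$. Here $\sum p_j^2/p^2$ is arbitrarily small for small $\ell$, while the rate in (15) does not depend on $\ell$. By a union bound and duality for the nuclear norm $\|\cdot\|_1$, the event
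$$\mathcal A=\Big\{\sum_j\|\Omega_j\|_1\le4\delta p\Big\}$$
has posterior probability at least $1-e^{-ap^2}$.

*Step 3: the posterior is almost invariant under block rotations.* Fix $\varepsilon>0$. Let $U$ act by independent Haar rotations on the blocks with $p_j\ge\varepsilon\ell p$, and as the identity elsewhere. The other blocks have total dimension $O(\varepsilon p)$. The map $O\mapsto UO$ preserves $\mathcal A$. On $\mathcal A$, it changes the posterior log-density by at most
$$p\,\ell\sum_j\|\Omega_j\|_1\le4\delta\ell p^2.$$

For fixed $O$ and $B\in\mathcal B$, the variable $\operatorname{tr}(UQ_\phi U^TB)$ has mean $O(\varepsilon p)$ and is $O(\sqrt p)$-Lipschitz in $U$. It deviates from its mean by $\varepsilon p$ with probability at most $2e^{-a_0\varepsilon^3\ell p^2}$, where $a_0$ depends only on a bound for $\|Q_\phi\|$. Take $\delta=a_0\varepsilon^3/8$, then $\ell$ small. Changing variables $O\mapsto UO$ and averaging over $U$ gives $|\operatorname{tr}Q_\phi B|=O(\varepsilon p)$ outside an event of posterior probability $e^{-ap^2}$.

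*Step 4: conclusion.* We have $\operatorname{tr}(A_\phi A'_{\phi'})=\operatorname{tr}(Q_\phi SQ'_{\phi'}S)$. Conditionally on $O'$, apply Step 3 to $SQ'_{\phi'}S$ minus its block-scalar part. Outside an event of probability $e^{-ap^2}$, this gives
$$\tau(A_\phi A'_{\phi'})=\sum_{j:\,p_j>0}\frac{\tau(1_{J_j}(N)A_\phi)\;\tau(1_{J_j}(N)A'_{\phi'})}{\tau(1_{J_j}(N))}+O(\varepsilon+\ell).$$
By (3), $\tau(1_{J_j}(N)A_\phi)\rightrightarrows\int_{J_j}h_\phi\,dF$, where $h_\phi=T^*\phi+\int\phi\,d\rho$ vanishes at the atom of $F$. Intervals with $F(J_j)=0$ contribute $O(p_j/n)$ and are negligible. As $\ell\to0$, the limit of the sum tends to $\int h_\phi h_{\phi'}\,dF$. Subtracting the product of the normalized traces finishes the proof. □

### 4.3. The lower bound in Theorem 4

We construct a least favorable prior and interpolate to the Gaussian benchmark. The interpolation follows the scheme of [13]. Gaussian integration by parts is replaced by (8), in the spirit of [19].

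It suffices to treat a polynomial $w=\sum w_{\alpha\beta}s^\alpha t^\beta$ that is nonnegative on $(\operatorname{supp}\rho)^2$. A general $w$ is an $L^2$ limit of uniformly bounded polynomials of this kind, $q(\lambda_\star)$ is continuous in $w$, and a diagonal extraction then applies.

*The prior.* Draw $y$ uniformly in $\mathcal Y$ and $O$ from the Haar measure, and set
$$C_\pm^{-1}=O\Lambda^{-1/2}(I\mp B)\Lambda^{-1/2}O^T.$$
The law of $B$ is that of $\{p^{-3/4}w(t_i,t_j)^{1/2}W_{ij}\}$, with $W$ GOE, reweighted by
$$\det(I-B^2)^{-n/4}\,1\{\|B\|\le Lp^{-1/4}\}.$$
For $L$ large in terms of $\sup w$, the indicator has Gaussian probability tending to one. The weight is then between $1$ and $e^{O(p^{3/2})}$ on its support.

Under the Gaussian law, each limit in item 3 holds for $(\Lambda,B)$, with fixed deviations of probability at most $e^{-ap^2}$. These limits survive the reweighting. Moreover $C=O\Lambda O^T+O(p^{-1/2})$ and $E=OBO^T+O(p^{-3/4})$ in operator norm. After discarding an event of probability $o(1)$, every sequence taken from the supports of these priors therefore satisfies Assumption 1. It remains to bound the Bayes risk from below.

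*Integrating out $B$.* With $Z=\Lambda^{-1/2}O^TX$, the likelihood ratio with respect to the null model is
$$\det(I-B^2)^{n/4}\exp\big(\tfrac12\operatorname{tr}BZD_yZ^T\big).$$
The determinant cancels that of the prior. The remaining Gaussian integral is $e^H$ times the probability that a shifted copy of the Gaussian $B$ satisfies the norm constraint, where
$$H=\frac{\sqrt p}4\sum w_{\alpha\beta}\;y^T(A_{t^\alpha}\circ A_{t^\beta})\,y.$$
On $\{\|X\|\le L\sqrt p\}$, the shift has norm $O(p^{-1/2})$, so this probability is uniformly $1-o(1)$. Up to $o(1)$ in total variation, the density of $(y,O,X)$ relative to the null model is thus proportional to $1\{\|X\|\le L\sqrt p\}\,e^H$. We work with this density from now on.

Let $V$ be an independent Haar matrix on $SO(n)$ and $\tilde X=XV$. Observing $(\tilde X,V)$ is equivalent to observing $X$. Given $(y,O,\tilde X)$, the law of $V$ is proportional to $e^H\,dV$. Its normalization does not depend on $y$, so $(O,\tilde X)$ is independent of $y$. Since $y_i^2=1$ and $Py=y$,
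$$H=\tfrac14\sqrt{p/n}\;y^T\hat Ky+\text{a term independent of }(V,y), \tag{16}$$
where $\hat K$ is the matrix (6) with $b=(w_{\alpha\beta})$ and $M_\alpha=A^\circ_{t^\alpha}$.

*Interpolation.* For $\beta\in[0,1]$, keep the law of $(y,O,\tilde X)$, draw $V$ from $\mu_\beta\propto e^{\beta H}dV$, and also observe $\Xi_u$. Put
$$I(\beta,u)=I(y;\tilde X,V,\Xi_u).$$
Let $\langle\cdot\rangle$ average over a posterior draw $(y',O')$, let $\langle\cdot\rangle_y$ be the same average given $y'=y$, and let $H'$ be the function $H$ of this draw. The I-MMSE formula [20] gives
$$\partial_uI=\tfrac n4\big(1-\mathbb E\langle r(y,y')^2\rangle\big). \tag{17}$$

Since $|H|=O(p^{3/2})$, the law of $(\tilde X,V,O,O')$ has density at most $e^{O(p^{3/2})}$ with respect to its null counterpart, under either bracket. Events of null probability $e^{-ap^2}$ therefore remain negligible. In the null model, $V$ is Haar and independent of $(\tilde X,O,O')$. So Proposition 2 gives $\Sigma(\hat K,\hat K')\to2\|\Psi_\star\|^2$, and (9) gives
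$$\Gamma(H,H')/\kappa=\tfrac12n\lambda_\star\,r(y,y')^2+o(n) \tag{18}$$
in $L^1$, uniformly in $(\beta,u)$.

The Hessian of $H$ is $O(\sqrt n)$, so $\mu_\beta$ has Poincaré constant $O(1/n)$. The gradients of $H$ and $y^Td_\alpha$ are $O(n)$ and $O(\sqrt n)$ respectively. The mean of $y^Td_\alpha$ vanishes at $\beta=0$, and its derivative in $\beta$ is $\operatorname{Cov}_\beta(y^Td_\alpha,H)=O(\sqrt n)$. Hence $\mathbb E_\beta(y^Td_\alpha)^2=O(n)$. The diagonal term of $R$ contributes only a constant $O(\sqrt n)$ to $y^TRy$. Using (8), (10) and the Poincaré inequality, we get
$$\mathbb E_\beta|y^TRy|=O(\sqrt n),\qquad\operatorname{Var}_\beta(y^TRy)+\operatorname{Var}_\beta\big(\Gamma(H,H)/\kappa\big)=O(1). \tag{19}$$

Let $g$ be the logarithm of the posterior probability of the true $y$, so that $I=\log|\mathcal Y|+\mathbb Eg$. Its gradient in $V$ is $\beta(\langle\nabla H'\rangle_y-\langle\nabla H'\rangle)$, whence $\operatorname{Var}_\beta g=O(n)$. Posterior probabilities sum to one, so $\mathbb E\,\partial_\beta g=0$ and $\partial_\beta I=\mathbb E\operatorname{Cov}_\beta(H,g)$. Integration by parts under $\mu_\beta$ gives
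$$\operatorname{Cov}_\beta(-\Delta H,g)=\mathbb E_\beta\Gamma(H,g)+\beta\operatorname{Cov}_\beta(\Gamma(H,H),g).$$
Combining this with (8), (19), (18) and (17),
$$\partial_\beta I=\frac\beta\kappa\,\mathbb E\big[\langle\Gamma(H,H')\rangle_y-\langle\Gamma(H,H')\rangle\big]+O(\sqrt n)=2\beta\lambda_\star\,\partial_uI+o(n).$$

Integrating along $\beta\mapsto(\beta,\,u+(1-\beta^2)\lambda_\star)$ yields
$$I(1,u)=I(0,u+\lambda_\star)+o(n)=n\,\iota(u+\lambda_\star)+o(n).$$
The Bayes risk equals $\frac4n\partial_uI(1,0)$, and $I(1,\cdot)$ is concave. Its lower limit is thus at least $4[\iota(\lambda_\star+u)-\iota(\lambda_\star)]/u$ for every $u>0$. Letting $u\to0$ proves item 1. □

### 4.4. Proof of Theorem 3

Let $N_0=Z^TCZ/p$. Let $\hat K_\Psi$ and $\hat K^0_\Psi$ be the matrices (6) with $b=(\psi_{kl})$, built from $M_k=(N^k)^\circ$ and $M_k=(N_0^k)^\circ$ respectively.

*The noise.* The matrix $N_0$ is orthogonally invariant, so Section 4.1 applies conditionally on its spectrum. Lemma 1 gives $\|K^0_\Psi-\hat K^0_\Psi\|\to0$, and Proposition 1 applies with $\sigma^2=2\|\Psi^\circ\|^2$.

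*The perturbation has rank one.* The pair $(N,N_0)$ is invariant in law under rotations within each class, and $\|N^k-N_0^k\|\prec p^{-1/4}$. Apply Lemma 1 to both terms of
$$N^k\circ N^l-N_0^k\circ N_0^l=(N^k-N_0^k)\circ N^l+N_0^k\circ(N^l-N_0^l).$$
Conjugation by $P$ maps every block-constant matrix to a multiple of $yy^T$, and $y^TK^0_\Psi y/n\to0$. Therefore
$$\|K_\Psi-K_\Psi^0-\hat\theta\,yy^T/n\|\to0,\qquad\hat\theta=y^TK_\Psi y/n.$$

*Its strength is linear in $w$.* By the Gaussian Poincaré inequality and Wick's formula, the normalized trace of a word in $D_y$ and $N$ equals, up to $O_P(1/n)$, a universal polynomial in $n/p$ and the normalized traces of words in $C_\pm$. Expand this polynomial in $E$, and note that exchanging the classes changes the signs of both $D_y$ and $E$.

The expansion of $\tau(D_yN^k)$ is odd in $E$, so this trace is $o_P(p^{-1/4})$ by item 3. By Lemma 1, the diagonal entries of $(N^k)^\circ$ are then uniformly $o_P(p^{-1/4})$. Hence $\|K_\Psi-\hat K_\Psi\|\to0$, and
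$$\hat\theta=\sqrt n\sum\psi_{kl}\big[\tau(D_yN^kD_yN^l)-\tau(N^k)\tau(N^l)\big]+o_P(1).$$
The expansion of the bracket is even in $E$. Its term of order zero is $O(1/n)$ by freeness, and its terms of order at least four are $O(1/p)$. At order two, products of two traces each containing one $E$ are $o(p^{-1/2})$. The remaining terms are linear in the quantities $p^{-1}\operatorname{tr}(C^kEC^lE)$. Consequently
$$\hat\theta\to\langle\Theta,w\rangle_{L^2(\rho\otimes\rho)},$$
for a symmetric polynomial $\Theta$ that depends only on $(\Psi,c,\rho)$.

*Identification.* It suffices to evaluate this limit for nonnegative polynomials $w$, since they span a dense subspace of the symmetric functions. For such $w$ we may compute it under the prior of Section 4.3. Let $f=y^T\hat K_\Psi y$. The proof of (19) applies equally to the remainder $R$ of $\hat K_\Psi$, and $\operatorname{Var}_1f=O(n)$. Using (8), integration by parts under $\mu_1$, (9), (16) and Proposition 2, we obtain, in probability,
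$$\frac{\mathbb E_1f}n=\frac{\mathbb E_1\Gamma(f,H)}{\kappa n}+o(1)\to\sqrt c\sum\psi_{kl}w_{\alpha\beta}\langle Tx^k,t^\alpha\rangle\langle Tx^l,t^\beta\rangle=\theta.$$
This proves the approximation of $K_\Psi$.

*The top eigenvector.* We conclude by the usual rank-one argument [21]. Write $\lambda=\lambda_\Psi$. By Proposition 1 and the Sherman–Morrison formula, the spectral measure of $K_\Psi/\sigma$ in the direction $y$ converges to the law with Stieltjes transform $m_0/(1+\sqrt\lambda\,m_0)$. For $\lambda\le1$, this law has support $[-2,2]$ and no atom. For $\lambda>1$, it has one atom, of mass $1-1/\lambda$, at $\sqrt\lambda+1/\sqrt\lambda$. By interlacing, at most one eigenvalue exceeds $2+o(1)$, and any such eigenvalue asymptotically solves $1+\sqrt\lambda\,m_0=0$. The remaining claims follow. □

### 4.5. The upper bound in Theorem 4

We may assume $\lambda_\star>1$. By (5) and the continuity of $q$, it suffices to reach the risk $1-q^2$, where $q=q(\lambda)$ and $\lambda=\lambda_\Psi>1$. For a symmetric matrix $K$, consider the Gibbs measure on $\mathcal Y$
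$$\pi_K(s)\propto\exp\big(\tfrac12\sqrt\lambda\;s^TKs\big).$$
We take for $\hat Y$ the mean of $ss^T$ under $\pi_{K_\Psi/\sigma}$. Its risk is the mean of $1-2r(s,y)^2+r(s,s')^2$, for two independent draws $s,s'$. It is enough to show that both squared overlaps tend to $q^2$.

*The Gaussian model.* For $K=\Xi_\lambda/\sqrt n$, the measure $\pi_K$ is the posterior. Let $\mathcal L_u$ be the likelihood ratio of $\Xi_u$ to pure noise. Relative entropy is nonnegative, so for $b>0$,
$$\tfrac1n\mathbb E\log\mathcal L_\lambda(\Xi_{b^2})\le\tfrac1n\mathbb E\log\mathcal L_{b^2}(\Xi_{b^2})\to b^2/4-\iota(b^2),$$
with equality at $b=\sqrt\lambda$. The derivative of the limit at that point is $\sqrt\lambda\,q^2/2$. Taking $b=\sqrt\lambda+2h/\sqrt\lambda$ gives, for $h$ of either sign,
$$\limsup_n\tfrac1n\,\mathbb E\log\sum_s\pi_K(s)\,e^{hn\,r(s,y)^2}\le hq^2+o(h).$$
The logarithm is $O(\sqrt n)$-Lipschitz in $W$. Gaussian concentration and Chernoff's bound show that $|r(s,y)^2-q^2|>\varepsilon$ has probability at most $e^{-an}$. By Bayes' rule, $r(s,s')$ has the same law as $r(s,y)$. Let $\mathcal D$ be the set of pairs $(s,s')$ for which either squared overlap deviates from $q^2$ by more than $\varepsilon$. Jensen's inequality gives $\mathbb E\log\pi_K^{\otimes2}(\mathcal D)\le-an$.

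*Comparison.* For $\mathcal S=\mathcal D$ or $\mathcal Y^2$, put
$$\Phi_{\mathcal S}(K)=\log\sum_{(s,s')\in\mathcal S}\exp\big(\tfrac12\sqrt\lambda\,(s^TKs+s'^TKs')\big).$$
Conditionally on the spectrum of $N_0$, differentiate in $t$ the mean of $\Phi_{\mathcal S}$ at
$$\sqrt t\,\hat K^0_\Psi/\sigma+\sqrt{(1-t)/n}\;W+\sqrt\lambda\,yy^T/n.$$
Integrate by parts in $W$ and, through (8), in $V$. The remainder $R$ contributes $O(n^{1/2+\varepsilon}/\sqrt t)$. The two main terms have the same form and opposite signs. One contains the Gaussian covariance $2n\,r(s,\tilde s)^2$, and the other contains $\Gamma(s^T\hat K^0_\Psi s,\tilde s^T\hat K^0_\Psi\tilde s)/(\kappa\sigma^2)$. By (9), they cancel up to $o(n)$.

The means at $t=0$ and $t=1$ thus differ by $o(n)$. At $t=1$, the variance is $O(n)$ by the Poincaré inequality. Finally, $\Phi_{\mathcal S}$ is $\sqrt\lambda\,n$-Lipschitz in operator norm, so Theorem 3 transfers the estimate to $K_\Psi/\sigma$. Hence $\pi^{\otimes2}_{K_\Psi/\sigma}(\mathcal D)\to0$ in probability, which proves item 2. □

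## 5. A CLOSED-FORM EXAMPLE

Let $w$ be constant, so that $\|E\|_F^2\sim w\sqrt p$. Let $\rho$ be the limiting spectrum of $C=(YY^T/p)^{-1}$, where $Y\in\mathbb R^{p\times n'}$ is standard Gaussian and $p/n'\to c'\in(0,1)$. The parameter $c'$ measures anisotropy, since $(\int t\,d\rho)^2/\int t^2d\rho=1-c'$. Put
$$\gamma=\lim\frac p{n+n'}=\frac{cc'}{c+c'}.$$

In the absence of classes, Wishart conjugacy gives $\mathbb E[C^{-1}\mid X]=\frac{n+n'}p(I+S)^{-1}$. It follows that
$$T^*1(x)=\frac{x}{\gamma(1+x)}-1.$$
So $\Psi_\star$ corresponds to the ridge-whitened kernel $(x_i^T(I+S)^{-1}x_j)^2$.

The matrix $N(I+N)^{-1}=Z^T(YY^T+ZZ^T)^{-1}Z$ is an $n\times n$ corner of a uniform rank-$p$ projector in dimension $n+n'$. Its eigenvalues have limiting variance $\gamma^2(1-\gamma)/c$. Hence
$$\lambda_\star=\frac{w^2}{2c}\Big(1-\frac{cc'}{c+c'}\Big)^2,\qquad\lambda_{\rm quad}=\frac{w^2}{2c}\,(1-c')^2.$$
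As $c'\to1$, the separation required by the quadratic kernel diverges, while the optimal one stays bounded.

**Table 1.** Critical value of $\|E\|_F^2/\sqrt p$ for $n=2p$, computed from these formulas.

| Anisotropy $c'$ | $\to0$ | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| Quadratic kernel | 1 | 2 | 10 | 100 |
| Optimal kernel, and limit for all algorithms | 1 | 1.33 | 1.47 | 1.50 |

## 6. CONCLUDING REMARKS

The conclusion of [5] partly survives anisotropy. An entrywise nonlinearity of degree two suffices, even in competition with arbitrary algorithms. It must, however, be applied to inner products in learned metrics, and (4) says which ones.

Our results concern two balanced, centered Gaussian classes with bounded condition number. The threshold is reached in polynomial time, but we have not shown that the Gibbs estimator attaining the exact minimax error can be computed efficiently. Differences in means and non-Gaussian data remain to be treated.
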